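# Size-Independent Guarantees for Wasserstein Outlier Exposure: The Optimal Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wasserstein Distribution-agnostic Outlier Exposure (W-DOE) trains an out-of-distribution (OOD) detector by minimizing its worst-case regret over a Wasserstein ball. Its published guarantee asserts an estimation error of order $m^{-1/2}$ from $m$ auxiliary outliers, whatever the input dimension and network width. We show that this rate is unattainable in general, and we determine the correct size-independent rate. Suppose that the inputs range over a Euclidean ball of radius $R$, and that the Rademacher bound $C/\sqrt m$ is stable under linear contractions of the inputs, as it is for Frobenius-bounded ReLU networks. Then the error of W-DOE with radius $\rho$ is $\widetilde O(Cm^{-1/2}+C\sqrt{\rho/R}\,m^{-1/4})$. The reason is that such a Rademacher bound forces each model to be sensitive in only a few directions. Conversely, there are sets of two-layer ReLU networks from which no learner can select a model with smaller error, up to logarithms. When some model has zero OOD loss, we prove the $m^{-1/2}$ guarantee in a sharper form.**

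***Index Terms*—Out-of-distribution detection, minimax regret, Wasserstein robustness, Rademacher complexity.**

## I. Introduction

A CLASSIFIER deployed in the open world receives inputs that belong to none of its classes. OOD detection asks it to flag these inputs while remaining accurate on in-distribution (ID) data [1]. Outlier exposure does so by training on auxiliary outliers [2], but these can differ from the real ones. Distributional-augmented OOD learning (DAL) therefore minimizes the worst-case *risk* over a Wasserstein ball around the auxiliary data [3]. W-DOE minimizes the worst-case *regret*, so that distributions which no model can fit do not dominate training [4].

The main theorem of Wang et al. [4, Theorem 5] bounds the resulting error by the Rademacher complexity of the models, at the rate $m^{-1/2}$. Combined with the norm-based bounds of [5], this would give a guarantee free of the input dimension and the width. However, its proof uses a deviation bound for one fixed distribution inside a supremum over the whole ball. Two questions thus remain: (a) does W-DOE have a size-independent guarantee, and (b) what is the best possible rate?

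For the first question, we show that a size-independent Rademacher bound has a geometric consequence. After $r$ suitable directions are removed, a difference of two losses has slope $O(C/(R\sqrt r))$. The worst-case search is then effectively $r$-dimensional, although the directions depend on the models. Balancing the discarded slope against the cost of estimation gives the rate $m^{-1/4}$.

For the second question, we build two-layer networks that store about $m$ bits. A perturbed input carries a certificate for the value of one stored bit, and the network checks it with margin about $m^{-1/4}$. Minimizing the regret requires identifying the stored bits, which $m$ samples cannot do.

Our contributions are as follows.

- *Guarantee:* Theorems 1 and 2 give open-world and uniform guarantees for W-DOE that involve neither dimension nor width.
- *Optimality:* Theorem 3 matches them in $C$, $\rho/R$, and $m$, up to logarithms. It also shows that [4, Theorem 5] is false as stated.
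- *Sharper special case:* If some model has zero OOD loss, Theorem 1 establishes the published inequality with a smaller statistical term and a discrepancy term that stays bounded.

**Difference from previous works:** The closest results fall into three groups.

- *Worst-case risk:* The bounds in [3], [6], [7] use sup-norm covering numbers, which grow with the dimension even for linear models. The dimension-free bounds in [8] control the unshifted risk with radii of order $m^{-1/2}$.
- *Worst-case regret:* Agarwal and Zhang [9] treat reweightings of the training distribution. For Wasserstein balls, [10] studies sensitivity and computation, and [11] obtains minimax rates for linear regression.
- *Adversarial generalization:* The network bounds in [12], [13], [14] depend polynomially on the width or the dimension. The logarithmic dependence in [15] requires $\ell_1$-type weight constraints. Worst-case classification risk can be learned improperly at VC rates [17], [18], though not properly [16]. To our knowledge, the optimal size-independent exponent was unknown for Frobenius-bounded networks.

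## II. Preliminary

Let $B(s)$ be the closed Euclidean ball of radius $s$ about the origin, and let the feature space be $\mathcal X=B(R)\subset\mathbb R^d$. We write $Pg=\mathbb E_{x\sim P}\,g(x)$ and $t_+=\max\{t,0\}$. The letter $c$ denotes a positive universal constant that may change between occurrences. Table I lists the main notation.

TABLE I: MAIN NOTATION

| Notation | Description |
|---|---|
| $P$, $\widehat P$, $Q_{\rm O}$ | auxiliary, empirical auxiliary, and real OOD distributions |
| $n$, $m$ | numbers of ID and auxiliary samples |
| $g_w(x)=\ell_{\rm OOD}(f(x;w))$ | OOD loss of the model $w\in\mathcal W$ |
| $R_{\rm I}$, $\widehat R_{\rm I}$, $R_{\rm O}$ | ID, empirical ID, and real OOD risks |
| $\mathtt{WD}$, $D=\mathtt{WD}(Q_{\rm O},P)$ | Euclidean 1-Wasserstein distance, OOD discrepancy |
| $\alpha>0$, $\rho>0$ | trade-off parameter, coverage radius |

### A. Outlier Exposure

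The learner receives independent i.i.d. samples of ID data and of auxiliary data, with $m\ge3$. It never observes $Q_{\rm O}$.

*Definition 1 (Worst-Case OOD Regret):* With $Q$ ranging over distributions on $\mathcal X$, put

$$\mathsf S(h;P)=\sup_{\mathtt{WD}(Q,P)\le\rho}Qh,\qquad \mathtt{WOR}(w)=\sup_{v\in\mathcal W}\mathsf S(g_w-g_v;P).$$

The W-DOE risk is $R_{\rm W}=R_{\rm I}+\alpha\,\mathtt{WOR}$.

As in [3], the empirical ball is centered at $\widehat P$. This defines $\widehat{\mathtt{WOR}}$ and $\widehat R_{\rm W}=\widehat R_{\rm I}+\alpha\widehat{\mathtt{WOR}}$, and $\widehat w$ denotes a minimizer of $\widehat R_{\rm W}$. We take $\mathcal W$ compact and the losses jointly continuous, so minimizers exist. The quantity to be bounded is

$$\mathcal G(w)=R_{\rm I}(w)+\alpha R_{\rm O}(w)-\min_{v\in\mathcal W}R_{\rm W}(v).$$

### B. Model Complexity

The Rademacher complexity of a class $\mathcal F$ on $x_1,\dots,x_k$ is $\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs. The first assumption is that of [4], written for the loss classes.

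*Assumption 1:* Both losses lie in $[0,A]$ on $\mathcal X$, and each $g_w$ is an $L$-Lipschitz function on $\mathbb R^d$. For every $k$, both loss classes have Rademacher complexity at most $C/\sqrt k$ on any $k$ examples with inputs in $\mathcal X$.

*Assumption 2 (Size Independence):* For all $k$ and $d'$, the class

$$\{x\mapsto g_w(Tx):\ w\in\mathcal W,\ T\in\mathbb R^{d\times d'},\ \|T\|_{\rm op}\le1\}$$

has Rademacher complexity at most $C/\sqrt k$ on any $k$ points of norm at most $6R$.

*Remark 1:* Assumption 2 holds for the Frobenius-bounded networks invoked in [4, Remark 7]. For scalar ReLU networks of depth $p$ with $\|W_j\|_F\le M_j$, the complexity on inputs of norm at most $s$ is at most $c\,s\sqrt p\prod_jM_j/\sqrt k$, in every dimension and width [5, Theorem 1]. Replacing $W_1$ by $W_1T$ does not increase its Frobenius norm. Vector contraction [22] then handles a Lipschitz loss of several logits, at a factor depending only on its Lipschitz constant and the number of classes. The set $\mathcal W$ may be any compact subset of the norm ball, such as a neighborhood of a pre-trained model.

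### C. Known Tools

*Fact 1 (Duality [19]):* For continuous $h$, let $h^\lambda(x)=\max_{z\in\mathcal X}\{h(z)-\lambda\|z-x\|\}$. Then

$$\mathsf S(h;P)=\inf_{\lambda\ge0}\{\lambda\rho+Ph^\lambda\}.$$

If $h$ is $K$-Lipschitz, then $h^\lambda=h$ for $\lambda\ge K$, so the infimum may be restricted to $[0,K]$.

A set is *$t$-shattered* by $\mathcal F$ if there are levels on it such that, for every subset, some member of $\mathcal F$ is at least $t$ above the levels on that subset and at most the levels elsewhere. Let $\mathrm{fat}(t)$ be the largest size of such a set.

*Fact 2 ([20, (1.4)]):* Let $\mathcal F$ be bounded in absolute value by $b$ on a domain of $N$ points. For $0<t<b/2$ and $0<\eta<1$, every subset of $\mathcal F$ that is $t$-separated in the sup norm has log-cardinality at most

$$c\,\mathrm{fat}(\eta t/c)\,\log(2Nb/t)\,\log^\eta(2N).$$

*Fact 3 (Sudakov [21]):* If $Y\subset\mathbb R^N$ has Gaussian width $\omega=\mathbb E\sup_{y\in Y}\langle\xi,y\rangle$, with $\xi$ standard Gaussian, then $Y$ is covered by $\exp(c\omega^2/t^2)$ Euclidean balls of radius $t$.

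We also use symmetrization, contraction, Dudley's entropy bound, and the inequalities of Hoeffding and McDiarmid in their textbook forms [21], [26].

## III. Open-World Guarantees

Put $A_\delta=A\sqrt{\frac12\log(1/\delta)}$. In our notation, [4, Theorem 5] asserts that, with probability at least $1-\delta$,

$$\mathcal G(\widehat w)\le\alpha L(D-\rho)_++(2+4\alpha)\frac{2C+A_\delta}{\sqrt{\min\{m,n\}}}+\min_wR_{\rm O}(w).\tag{1}$$

To state our result, fix a minimizer $w_{\rm O}$ of $R_{\rm O}$ and define

$$\Delta=\sup_w\,(Q_{\rm O}-P)(g_w-g_{w_{\rm O}}),\qquad \nu=\sup_{\mathtt{WD}(Q,P)\le\rho}\ \min_wQg_w .$$

Note that $\Delta\le2\min\{LD,A\}$. For a sufficiently large universal $c$, let

$$\epsilon_m=\frac{\log^{5/2}m}{\sqrt m},\qquad \Gamma_m=c\,C\Big(\epsilon_m+\sqrt{\frac{\rho\,\epsilon_m}{R}}\Big).$$

*Theorem 1:* Under Assumptions 1 and 2, with probability at least $1-\delta$,

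$$\begin{aligned}\mathcal G(\widehat w)\le{}&\alpha\Big(1-\frac\rho D\Big)_+\Delta+\frac{2C+2A_\delta}{\sqrt n}+\alpha\frac{6C+4A_\delta}{\sqrt m}\\&+\alpha\min\{\nu,\Gamma_m\}+\alpha\min_wR_{\rm O}(w).\end{aligned}\tag{2}$$

The first term is zero when $D\le\rho$. Under Assumption 1 alone, (2) holds with $\nu$ in place of $\min\{\nu,\Gamma_m\}$.

*Remark 2:* Suppose that some model has identically zero OOD loss, as a network with equal logits does under the KL loss of [2]. Taking it as $w_{\rm O}$ gives $\nu=\min R_{\rm O}=0$ and $\Delta\le\min\{LD,A\}$. Then (2) is strictly stronger than (1), and its discrepancy term never exceeds $\alpha A$. In this case regret equals risk. The term $\Gamma_m$ covers the case of limited fitting power, which is the reason for using regret.

The main step is a uniform estimate.

*Theorem 2:* Under Assumptions 1 and 2,

$$\mathbb E\sup_{w,v\in\mathcal W}\big|\mathsf S(g_w-g_v;\widehat P)-\mathsf S(g_w-g_v;P)\big|\le\Gamma_m .\tag{3}$$

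Consequently, $\mathbb E\,R_{\rm W}(\widehat w)-\min_wR_{\rm W}(w)\le2C/\sqrt n+2\alpha\Gamma_m$.

The leading term of $\Gamma_m$ cannot be reduced by more than logarithmic factors.

*Theorem 3:* There is a universal $m_0$ with the following property. Let $m\ge m_0$, let $L,R,\alpha>0$, and let $R/\sqrt m\le\rho\le R/\log^3m$. There exist a dimension $d$, a finite set $\mathcal W$ of two-layer ReLU networks whose Frobenius norms have product at most $L$, two 1-Lipschitz losses, and an ID distribution such that:

1. Assumptions 1 and 2 hold with $C=13LR$ and $A\le LR$.
2. For every $n$ and every randomized learner with output $\widetilde w\in\mathcal W$, there are $P$ and $Q_{\rm O}$ with $D\le\rho$ and $\min_wR_{\rm O}(w)=0$ for which, with probability at least $1-2^{-m}$,

$$\mathcal G(\widetilde w)\ge c\,\alpha C\sqrt{\frac\rho R}\;\frac{m^{-1/4}}{\log^6m}.\tag{4}$$

Biases are counted as weights on an additional input of constant value $R$.

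*Remark 3:* Take $L=R=1$, $n=m$, $\delta=1/2$, and $\rho=\log^{-3}m$. The right side of (1) is $O(m^{-1/2})$, while (4) is of order $m^{-1/4}\log^{-15/2}m$. Thus (1) fails for every fixed $\alpha$ and all large $m$. The learner is arbitrary, so this does not depend on how the empirical objective is defined.

Sections IV and V develop the two ingredients, and Section VI proves the theorems.

## IV. Implicit Dimension Reduction

Throughout this section Assumptions 1 and 2 hold. Let $\mathcal H=\{g_w-g_v:w,v\in\mathcal W\}$ and $K=8C/R$. On any $k$ points of norm at most $6R$,

$$\{h\circ T:h\in\mathcal H,\ \|T\|_{\rm op}\le1\}\ \text{ has Rademacher complexity at most }\ 2C/\sqrt k.\tag{5}$$

Assumption 2 with $k=1$ and $T=I$ also gives $|h|\le2C$ on $B(6R)$.

### A. Sensitive Directions

A single contraction can move many points independently along orthogonal directions. If $h$ were steep in all these directions, it could therefore fit random signs. The next lemma makes this precise, using a greedy choice of the kind found in the Dvoretzky–Rogers lemma.

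*Lemma 1:* For each $h\in\mathcal H$ there is an orthonormal basis $u_1,\dots,u_d$ such that, for all $j\le d$ and all $z,z'\in B(4R)$ with $z-z'\perp u_1,\dots,u_{j-1}$,

$$|h(z)-h(z')|\le\frac K{\sqrt j}\|z-z'\|.$$

*Proof:* Given $u_1,\dots,u_{j-1}$, let $\Lambda_j\le2L$ be the supremum of the difference quotients of $h$ over such pairs. If $\Lambda_j>0$, choose such a segment on which $h$ has average slope greater than $\Lambda_j/2$, and let $u_j$ be its direction. Otherwise, choose any unit vector orthogonal to the earlier ones. The sequence $\Lambda_j$ is nonincreasing.

Fix $j$ with $\Lambda_j>0$. Let $N$ be a large integer and $\tau=R/\sqrt N$. Cut each of the first $j$ segments into pieces of length $\tau$ and one shorter remainder. On the remainder, $h$ changes by at most $2L\tau$. Hence, for large $N$, there are $z_l\in B(4R)$ with

$$h(z_l+\tau u_l)-h(z_l)\ge\Lambda_j\tau/2,\qquad l\le j.$$

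For $l\le j$ and $b\le N$, put $x_{lb}=\sqrt2\,(z_l,R\mathbf e_{lb})\in\mathbb R^{d+jN}$, where the $\mathbf e_{lb}$ are standard basis vectors. These points have norm at most $\sqrt{34}R\le6R$. For $s\in\{0,1\}^{j\times N}$, define

$$T_s(z,a)=\frac1{\sqrt2}\Big(z+\frac1{\sqrt N}\sum_{l,b}s_{lb}a_{lb}u_l\Big).$$

By orthonormality and Cauchy–Schwarz, the second summand has norm at most $\|a\|$. So $\|T_s\|_{\rm op}\le1$, and $T_sx_{lb}=z_l+s_{lb}\tau u_l$.

Given signs $\sigma_{lb}$, take $s_{lb}=1$ exactly when $\sigma_{lb}=1$. This shows that the complexity in (5) is at least $\Lambda_j\tau/4$. Therefore $\Lambda_jR/(4\sqrt N)\le2C/\sqrt{jN}$, that is, $\Lambda_j\le K/\sqrt j$. □

### B. Reduced Worst-Case Search

Fix an integer $r\ge1$, and put $r_0=\min\{r,d\}$ and $\gamma=K/\sqrt r$. For each $h$, fix a basis as in Lemma 1 and let $U_h$ be the matrix of its first $r_0$ vectors. For $x\in\mathcal X$ and $a\in\mathbb R^{r_0}$ with $\|a\|\le2R$, define

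$$\widetilde h(x,a)=h(x+U_ha),\qquad \phi_{h,\lambda}(x)=\max_{z\in\mathcal X}\big\{\widetilde h(x,U_h^\top(z-x))-\lambda\|z-x\|\big\}.$$

The points $z$ and $x+U_hU_h^\top(z-x)$ lie in $B(3R)$. Their difference is orthogonal to the columns of $U_h$, has length at most $\|z-x\|$, and vanishes if $r\ge d$. By Lemma 1, their values under $h$ differ by at most $\gamma\|z-x\|$. Hence

$$h^{\lambda+2\gamma}\le\phi_{h,\lambda+\gamma}\le h^\lambda.\tag{6}$$

Next, let $J=1+\lfloor\log_2r\rfloor$ and $S=K\sqrt{2J}\,\mathrm{diag}(j^{-1/2})_{j\le r_0}$. Change $a$ into $a'$ one dyadic block $I_l=[2^l,2^{l+1})$ of coordinates at a time. The intermediate vectors have norm at most $2\sqrt2R$, so the arguments of $h$ stay in $B(4R)$. Lemma 1 and Cauchy–Schwarz give

$$|\widetilde h(x,a)-\widetilde h(x,a')|\le\sum_{l<J}K2^{-l/2}\|(a-a')_{I_l}\|\le\|S(a-a')\|.\tag{7}$$

The constraint $z\in\mathcal X$ makes the feasible displacements depend on $U_h$. The next two lemmas control this dependence.

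*Lemma 2:* If $\|x\|=\|x'\|$, then for every $z$ there is $s\in[0,1]$ such that $z'=z+s(x'-x)$ satisfies $\|z'\|\le\|z\|$ and $\|z'-x'\|\le\|z-x\|$.

*Proof:* Put $e=x'-x$ and $\theta(s)=2\langle z,e\rangle+s\|e\|^2$. Since $2\langle x,e\rangle=-\|e\|^2$,

$$\|z'\|^2-\|z\|^2=s\,\theta(s),\qquad\|z'-x'\|^2-\|z-x\|^2=(s-1)\,\theta(s).$$

Take $s=0$ if $\theta(0)\ge0$, take $s=1$ if $\theta(1)\le0$, and otherwise take the root of $\theta$ in $(0,1)$. □

*Lemma 3:* For $h,h'\in\mathcal H$, $\lambda,\lambda'\ge0$, and $x\in\mathcal X$,

$$|\phi_{h,\lambda}(x)-\phi_{h',\lambda'}(x)|\le\sup_{\|a\|\le2R}|\widetilde h(x,a)-\widetilde h'(x,a)|+\|S(U_h-U_{h'})^\top x\|+2R|\lambda-\lambda'|.$$

*Proof:* Let $z$ attain $\phi_{h,\lambda}(x)$, and put $a=U_h^\top(z-x)$. Choose an orthogonal matrix $O$ with $OU_h=U_{h'}$. Lemma 2, applied to the pair $Ox,x$ and the point $Oz$, gives $z'=Oz+s(x-Ox)\in\mathcal X$ with $\|z'-x\|\le\|z-x\|$. Since $U_{h'}^\top O=U_h^\top$,

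$$U_{h'}^\top(z'-x)=a+(1-s)(U_h-U_{h'})^\top x.$$

Using $z'$ as a candidate and applying (7) to $h'$, we obtain

$$\phi_{h',\lambda'}(x)\ge\widetilde h'(x,a)-\|S(U_h-U_{h'})^\top x\|-\lambda'\|z-x\|.$$

Compare this with $\phi_{h,\lambda}(x)=\widetilde h(x,a)-\lambda\|z-x\|$ and use $\|z-x\|\le2R$. The other direction follows by symmetry. □

## V. Hard OOD Data Synthesis

*Informal Justification:* Each model stores a matrix. An auxiliary outlier names one entry and its value. The corresponding real outlier also carries the relevant row, then the relevant half of that row, and so on down to the entry. The network checks the stages on average. Each halving can double the fraction of errors, and sparse linear checks push this fraction back down. A single entry is thus verified at only a polylogarithmic cost in the norm.

Hiding model-specific behavior near the sample points follows [16]. Checking a certificate by local tests comes from proofs of proximity [23], and the nested checks are inspired by Kumar and Mon [24]. No theorem from these works is needed.

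### A. Stored Matrices

Let $m,\rho,R$ be as in Theorem 3. There is a universal $c_0\ge1$ such that at least half of all $k\times N$ sign matrices have operator norm at most $c_0(\sqrt k+\sqrt N)$ [21, Theorem 4.4.5]. Set $c_1=12000c_0$ and $q=\lceil\log^2m\rceil$. Let $N=2^H$ be the least power of two with $N\ge c_1q\sqrt m\,\rho/R$, and put

$$k=\lceil1000m/N\rceil,\qquad N_t=2^{H-t}\quad(0\le t\le H).$$

For large $m_0$ we have $300\le N\le m$, and therefore $\sqrt{k/N}\le45R/(c_1q\rho)$. Since $\rho/R\le\log^{-3}m$, increasing $m_0$ also ensures

$$c_0\Big(\sqrt{\frac kN}+1\Big)\frac{64\rho}R\le\frac1{2q},\qquad\frac{64\rho\sqrt{H+1}}R\le\frac14,\qquad\frac{156H\log^2(4q)}q\le\frac1{1000}.\tag{8}$$

*Lemma 4:* For each $1\le t\le H$ with $3N_t>q$, there is a nonempty list of at most $156N_t\log(4q)/q$ linear forms $y\mapsto\sum_{l=1}^q\varepsilon_ly_{j_l}$ on $\mathbb R^{N_t}$, with $\varepsilon_l=\pm1$, having the following property. If $e\in\{0,\pm1,\pm2\}^{N_t}$ and $N_t/q\le|\mathrm{supp}\,e|<3N_t/q$, then at least one fifth of the forms are nonzero at $e$.

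*Proof:* Put $s=3N_t/q\in(1,N_t]$. The standard bound on binomial sums shows that there are at most $(4q)^s$ such vectors.

Draw all indices and signs independently and uniformly. A form meets the support of $e$ with probability at least $1-(1-1/q)^q>0.6$. Given this, it is nonzero with probability at least $1/2$, as flipping one relevant sign changes its value. Among $\lceil51s\log(4q)\rceil$ forms, Hoeffding's inequality bounds the probability that fewer than one fifth are nonzero by $(4q)^{-51s/50}$. A union bound finishes the proof. □

Index the coordinates of $a\in\mathbb R^N$ by $\{0,1\}^H$. Let $a|_{i_1\dots i_t}\in\mathbb R^{N_t}$ be its restriction to the indices with that prefix. Call $a$ *admissible* if, for every level $t$ that has a list, all its forms vanish on all $2^t$ restrictions of $a$.

*Lemma 5:* There is a set $\mathcal W\subset\{0,\pm1\}^{k\times N}$ with $|\mathcal W|\ge\exp(2m)$ such that:

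1. every $M\in\mathcal W$ has admissible rows and $\|M\|_{\rm op}\le c_0(\sqrt k+\sqrt N)$;
2. any two distinct members differ in at least $N/4$ entries in each of at least $15k/16$ rows.

*Proof:* Start with the at least $2^{kN-1}$ sign matrices that obey the norm bound. Group them by the values of all forms on all restrictions of all rows. There are at most $156kNH\log(4q)/q$ such values, each with at most $q+1$ possibilities. By (8), some group has at least $2^{kN-1}\exp(-kN/1000)$ members.

A uniform sign row differs from a given one in fewer than $N/4$ entries with probability at most $\exp(-N/8)$. Thus at most $2^{kN}2^k\exp(-kN/128)$ sign matrices violate item 2 against a given matrix. Greedy selection within the group yields a family satisfying item 2, of size at least

$$2^{-k-1}\exp(kN/128-kN/1000)\ge\exp(kN/500)\ge\exp(2m).$$

Fix one member $\Sigma_0$ and replace each member $\Sigma$ by $(\Sigma-\Sigma_0)/2$. This makes the rows admissible and preserves the norm bound and item 2. □

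### B. Verifying Networks

Let $d=k+H+2N$, and write an input as

$$z=\Big(\frac R2\,\xi,\ \ \frac R{2\sqrt{H+1}}(\beta,\zeta),\ \ \frac\rho{\sqrt{2N}}(y^0,\dots,y^H)\Big),\tag{9}$$

where $\xi\in\mathbb R^k$, $\beta\in\mathbb R^H$, $\zeta\in\mathbb R$, and $y^t$ is indexed by $\{0,1\}^{H-t}$. Put $\beta_{t,0}=\beta_t$ and $\beta_{t,1}=1-\beta_t$. For a real $y$, let $[y]$ be a nearest point of $\{0,\pm1\}$. The rounding error is a sum of ReLU units:

$$\pi(y)=|y-[y]|=\sum_\pm\Big((\pm y)_+-2(\pm y-\tfrac12)_++2(\pm y-1)_+\Big).$$

For $M\in\mathcal W$, define the following groups of nonnegative tests.

- *Load tests:* for each $j\in\{0,1\}^H$,
$$|y^0_j-(M^\top\xi)_j|+\pi(y^0_j).$$
- *Copy tests at level $t=1,\dots,H$:* for each $j\in\{0,1\}^{H-t}$, with $oj$ denoting concatenation,
$$\pi(y^t_j)+\sum_{o\in\{0,1\}}\Big(\pi(y^{t-1}_{oj})+\sum_\pm\big(\pm(y^t_j-y^{t-1}_{oj})-2\beta_{t,o}\big)_+\Big).$$
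- *Check tests at each level $t$ that has a list:* for each form in the list,
$$\Big|\sum_l\varepsilon_ly^t_{j_l}\Big|+\sum_l\pi(y^t_{j_l}).$$
- *Answer test:* $|y^H-\zeta|+\pi(y^H)$.

Let $V_M$ be the sum, over these at most $2H+2$ groups, of the average of the tests in the group.

For $b\le k$, $i\in\{0,1\}^H$, and $\omega\in\{0,\pm1\}$, the *query* $x(b,i,\omega)$ is the input with $\xi=\mathbf e_b$, $\beta=i$, $\zeta=\omega$, and all $y^t=0$. The *certified point* $z(M,b,i)$ is obtained from $x(b,i,M_{bi})$ by setting $y^t=M_b|_{i_1\dots i_t}$, where $M_b$ is row $b$. By (9), both points lie in $\mathcal X$, and they are at distance at most $\rho$.

*Lemma 6:* For $M,M'\in\mathcal W$:

1. $V_M(z(M,b,i))=0$.
2. If $M_b$ and $M'_b$ differ in at least $N/4$ entries, then $V_{M'}(z(M,b,i))\ge1/4$.
3. If $\omega\ne M_{bi}$, then $V_M\ge1/(2q)$ at every point within distance $32\rho$ of $x(b,i,\omega)$.

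*Proof:* Item 1 follows by substitution. The check tests vanish by admissibility. In a copy test, the branch $o=i_t$ has difference zero, and the other branch has difference at most $2=2\beta_{t,o}$ in absolute value. Item 2 follows from the load tests.

For item 3, suppose that $V_M<1/(2q)$ at such a point. By (8), (9), and Lemma 5,

$$|\beta_t-i_t|\le\frac14,\qquad|\zeta-\omega|\le\frac14,\qquad\frac1N\|M^\top(\xi-\mathbf e_b)\|_1\le\frac{\|M\|_{\rm op}}{\sqrt N}\cdot\frac{64\rho}R\le\frac1{2q}.$$

Put $e^t=[y^t]-M_b|_{i_1\dots i_t}$. We show by induction that $|\mathrm{supp}\,e^t|<N_t/q$. The load tests have average at least $|\mathrm{supp}\,e^0|/N-1/(2q)$, which proves the case $t=0$.

Let $t\ge1$. The $j$th copy test is at least $|[y^t_j]-[y^{t-1}_{i_tj}]|-1/2$. Hence these two rounded values differ for fewer than $N_t/q$ indices $j$, and

$$|\mathrm{supp}\,e^t|<N_{t-1}/q+N_t/q=3N_t/q.$$

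If $3N_t\le q$, this forces $e^t=0$. Otherwise, suppose that $|\mathrm{supp}\,e^t|\ge N_t/q$. By Lemma 4 and admissibility, at least one fifth of the forms take a nonzero integer value at $[y^t]$. The corresponding check tests are at least $1$. Then $V_M\ge1/5$, a contradiction. This completes the induction.

Since $N_H=1$, we get $[y^H]=M_{bi}$. The answer test is then at least $|M_{bi}-\omega|-1/4\ge3/4$, again a contradiction. □

It remains to bound the norms. Define the *size* of an affine form $\langle a,z\rangle+a_0$ as $(\|a\|^2+a_0^2/R^2)^{1/2}$. Define the *cost* of a two-layer network $\sum_l\mu_l(\ell_l(z))_+$ as $\sum_l|\mu_l|\,\mathrm{size}(\ell_l)$. After each unit is rescaled so that $|\mu_l|=\mathrm{size}(\ell_l)$, the cost equals the product of the two Frobenius norms.

*Lemma 7:* The function $2qV_M$ is a two-layer ReLU network of cost at most $c\,m^{1/4}\log^6m/\sqrt{R\rho}$.

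*Proof:* As affine forms in $z$, the quantities $y^t_j$, $\beta_t$, $\zeta$, $1$, and $(M^\top\xi)_j$ all have size at most $2\sqrt N/\rho$. For the last one, the size is at most $2\sqrt k/R$, and $\sqrt{k/N}\le R/\rho$. Since $|s|=s_++(-s)_+$, every test is a network of cost at most $cq\sqrt N/\rho$. Averaging preserves this bound, so $2qV_M$ has cost at most $cHq^2\sqrt N/\rho$. Finally, use $H\le\log_2m$ and $N\le2c_1q\sqrt m\,\rho/R$. □

## VI. Theoretical Analysis

### A. Distribution Robustness

*Proof of Theorem 2:* We may assume $\rho\le2R$, since larger radii give the same ball. Take $r=\lceil\rho/(R\epsilon_m)\rceil\le2m$, and let

$$\Phi=\{\phi_{h,\lambda}:h\in\mathcal H,\ 0\le\lambda\le2K\}.$$

This class consists of continuous functions bounded by $2C$ in absolute value, and it contains zero.

By Lemma 1, each $h\in\mathcal H$ is $K$-Lipschitz on $\mathcal X$. For $\lambda\in[0,K]$, Fact 1 and (6) give

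$$\mathsf S(h;\widehat P)\le(\lambda+2\gamma)\rho+\widehat P\phi_{h,\lambda+\gamma}\le\lambda\rho+Ph^\lambda+2\gamma\rho+(\widehat P-P)\phi_{h,\lambda+\gamma}.$$

Minimize over $\lambda$, and repeat with $P$ and $\widehat P$ exchanged. This yields

$$\sup_{h\in\mathcal H}|\mathsf S(h;\widehat P)-\mathsf S(h;P)|\le\frac{16C\rho}{R\sqrt r}+\sup_{\phi\in\Phi}|(\widehat P-P)\phi|.\tag{10}$$

We now cover $\Phi$ in $L_2(\widehat P)$. Fix the sample $x_1,\dots,x_m$ and a scale $t\in[C/m,C)$. We partition the pairs $(h,\lambda)$ once for each term of Lemma 3.

*First term.* Let $\mathcal N$ be an $(R/m)$-net of $\{a:\|a\|\le2R\}$ with at most $(5m)^r$ points. We have $\widetilde h(x,a)=h(T\sqrt2(x,a))$ for the contraction $T=[I,U_h]/\sqrt2$, and $\sqrt2\|(x,a)\|\le6R$. So (5) applies to the class $\{\widetilde h\}$. A $t$-shattered set has Rademacher complexity at least $t/2$, whence $\mathrm{fat}(t)\le16C^2/t^2$ at every scale.

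Apply Fact 2 on $\{x_1,\dots,x_m\}\times\mathcal N$ with $\eta=1/(2\log m)$. The logarithm of twice the domain size is at most $cr\log m$, and $(cr\log m)^\eta$ is bounded by a universal constant. We obtain at most $\exp(crC^2\log^3m/t^2)$ cells of sup-norm diameter at most $2t$ on this domain. Each $\widetilde h(x,\cdot)$ is $K$-Lipschitz. Within a cell, the first term is therefore at most $2t+2KR/m\le18t$ at every $x_i$.

*Second term.* Consider the vectors $m^{-1/2}(SU_h^\top x_i)_{i\le m}\in\mathbb R^{mr_0}$. The columns of $U_h$ are unit vectors. So, with independent standard Gaussians $\xi_{ij}$, the Gaussian width of this set is at most

$$\sum_{j\le r_0}\frac{S_{jj}}{\sqrt m}\,\mathbb E\Big\|\sum_i\xi_{ij}x_i\Big\|\le R\sum_jS_{jj}\le16C\sqrt{2Jr}.$$

Fact 3 gives at most $\exp(crC^2\log m/t^2)$ cells within which the second term has $L_2(\widehat P)$-norm at most $2t$.

*Third term.* Dividing $[0,2K]$ into $\lceil32C/t\rceil$ equal intervals makes this term at most $t$.

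The common refinement shows that $\Phi$ has a $21t$-cover of log-cardinality at most $crC^2\log^3m/t^2$. Symmetrization and Dudley's bound, truncated at scale $21C/m$, give

$$\mathbb E\sup_{\phi\in\Phi}|(\widehat P-P)\phi|\le\frac{cC}m+\frac c{\sqrt m}\int_{C/m}^{C}\frac{C\sqrt r\log^{3/2}m}{t}\,dt\le cC\sqrt r\,\epsilon_m .$$

Substituting this into (10), with our choice of $r$, proves (3).

Finally, let $w^*$ minimize $R_{\rm W}$. Then

$$R_{\rm W}(\widehat w)-R_{\rm W}(w^*)\le(R_{\rm W}-\widehat R_{\rm W})(\widehat w)+(\widehat R_{\rm W}-R_{\rm W})(w^*).$$

The ID terms have total expectation at most $2C/\sqrt n$ by symmetrization. Each regret term has expectation at most $\alpha\Gamma_m$ by (3). □

*Proof of Theorem 1:* Put $h_w=g_w-g_{w_{\rm O}}$, $\theta=\min\{1,\rho/D\}$, and $Q'=\theta Q_{\rm O}+(1-\theta)P$, with $\theta=1$ if $D=0$. Then $\mathtt{WD}(Q',P)\le\rho$ and $Q_{\rm O}h_w\le Q'h_w+(1-\theta)\Delta$. Define

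$$Z=\sup_w\{R_{\rm I}(w)+\alpha Q'h_w-\widehat R_{\rm W}(w)\}+\widehat R_{\rm W}(w^*)-R_{\rm W}(w^*).$$

Since $\widehat R_{\rm W}(\widehat w)\le\widehat R_{\rm W}(w^*)$,

$$\mathcal G(\widehat w)\le Z+\alpha(1-\theta)\Delta+\alpha R_{\rm O}(w_{\rm O}).\tag{11}$$

*Concentration.* For $h\in\mathcal H$, the function $h^\lambda$ takes values in $[-A,A]$. By Fact 1, changing one auxiliary point changes each $\widehat{\mathtt{WOR}}(w)$ by at most $2A/m$, and hence $Z$ by at most $4\alpha A/m$. Changing one ID point changes $Z$ by at most $2A/n$. McDiarmid's inequality gives, with probability at least $1-\delta$,

$$Z\le\mathbb EZ+\frac{2A_\delta}{\sqrt n}+\frac{4\alpha A_\delta}{\sqrt m}.\tag{12}$$

By symmetrization of the ID term,

$$\mathbb EZ\le\frac{2C}{\sqrt n}+\alpha\,\mathbb E\sup_w\{Q'h_w-\widehat{\mathtt{WOR}}(w)\}+\alpha\big(\mathbb E\,\widehat{\mathtt{WOR}}(w^*)-\mathtt{WOR}(w^*)\big).\tag{13}$$

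*Middle term of (13).* Using an optimal coupling of $P$ and $Q'$, extend the auxiliary sample to i.i.d. pairs $(x_i,z_i)$. Put $d_i=\|x_i-z_i\|$, so that $\mathbb Ed_i\le\rho$. Let $\kappa$ be the largest deviation between the empirical and true distribution functions of the $d_i$. The inequality $\Pr(\kappa>s)\le2\exp(-2ms^2)$ of [25] gives $\mathbb E\kappa\le(\mathbb E\kappa^2)^{1/2}\le m^{-1/2}$.

Assumption 1 with $k=1$ gives $|h_w|\le2C$ on $\mathcal X$. Trying both $z_i$ and $x_i$ in the definition of $h_w^\lambda(x_i)$ shows that

$$h_w^\lambda(x_i)\ge h_w(z_i)-\min\{\lambda d_i,4C\}.$$

Integrating tail probabilities over $[0,4C]$ gives, for all $\lambda\ge0$,

$$\frac1m\sum_i\min\{\lambda d_i,4C\}\le\lambda\rho+4C\kappa.$$

By Fact 1, it follows that

$$\widehat{\mathtt{WOR}}(w)\ge\mathsf S(h_w;\widehat P)\ge\frac1m\sum_ih_w(z_i)-4C\kappa.$$

The $z_i$ are i.i.d. from $Q'$. Symmetrization thus bounds the middle term by $\alpha(2C+4C)/\sqrt m$.

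*Last term of (13).* The losses are nonnegative, so $\widehat{\mathtt{WOR}}(w^*)\le\mathsf S(g_{w^*};\widehat P)$. By Fact 1,

$$\mathbb E\,\mathsf S(g_{w^*};\widehat P)\le\inf_{\lambda\ge0}\{\lambda\rho+Pg_{w^*}^\lambda\}=\mathsf S(g_{w^*};P)\le\mathtt{WOR}(w^*)+\nu.$$

So this term is at most $\alpha\nu$. By Theorem 2 it is also at most $\alpha\Gamma_m$, which is the only use of Assumption 2. Combining (11)–(13) proves (2). □

### B. Optimality

*Proof of Theorem 3:* Take $\mathcal W$ from Lemma 5, and set

$$A=c_2L\sqrt{R\rho}\;m^{-1/4}\log^{-6}m,\qquad f(z;M)=2qA\,V_M(z).$$

By Lemma 7, a small universal $c_2$ makes every network have cost at most $L$, and it makes $A\le LR$. Use the losses $\ell_{\rm OOD}(f)=\min\{A,f_+\}$ and $\ell_{\rm ID}=A-\ell_{\rm OOD}$. Then $g_M=0$ where $V_M=0$, and $g_M=A$ where $V_M\ge1/(2q)$.

*Assumptions.* A network of cost at most $L$ is $L$-Lipschitz, and composing it with a contraction does not increase its cost. Take any $p$ inputs of norm at most $6R$, and write $\bar x_i=(x_i,R)$. By the contraction inequality, the Rademacher complexity of these networks is at most

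$$\frac Lp\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\sigma_i\langle u,\bar x_i\rangle_+\Big|\le\frac{2L}p\,\mathbb E\Big\|\sum_i\sigma_i\bar x_i\Big\|\le\frac{2\sqrt{37}LR}{\sqrt p}\le\frac{13LR}{\sqrt p}.$$

Both losses are 1-Lipschitz, so item 1 follows.

*Distributions.* Let the ID distribution be concentrated at the input with $\zeta=1$ and all other coordinates zero. The answer test equals $1$ there, so $R_{\rm I}\equiv0$. For $M\in\mathcal W$ and uniform $(b,i)$, let $P_M$ be the law of $x(b,i,M_{bi})$ and $Q_M$ the law of $z(M,b,i)$. With $P=P_M$ and $Q_{\rm O}=Q_M$, we have $D\le\rho$. Item 1 of Lemma 6 gives $R_{\rm O}(M)=0$.

*Regret of the correct model.* Let $M'\ne M$. The two matrices differ in at least a $15/64$ fraction of their entries. An optimal coupling from $P_M$ to any $Q$ in the ball moves mass at most $1/32$ farther than $32\rho$. Item 3 of Lemma 6, applied to $M'$, gives

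$$Qg_{M'}\ge\Big(\frac{15}{64}-\frac1{32}\Big)A\ge\frac{3A}{16}.\tag{14}$$

Since $g_M\le A$, we conclude that $\min R_{\rm W}\le\alpha\,\mathtt{WOR}(M)\le13\alpha A/16$.

*Risk of every other model.* Lemma 5 and item 2 of Lemma 6 give $R_{\rm O}(M')\ge15A/16$. Hence $\mathcal G(M')\ge\alpha A/8$ for all $M'\ne M$.

*Identification.* Draw $M$ uniformly from $\mathcal W$. Condition on the sampled positions $(b,i)$, the ID sample, and the learner's randomness, all of which are independent of $M$. The output then depends only on $m$ ternary entries, so it takes at most $3^m$ values. Therefore

$$\Pr(\widetilde w=M)\le3^m/|\mathcal W|\le3^m\exp(-2m)\le2^{-m}.$$

The same bound holds for some fixed $M$, which proves (4). □

*Remark 4 (KL loss):* The argument uses only the two extreme values of the OOD loss. One further ReLU layer computes the logits $\pm(1+g_M)$, whose KL loss against the uniform label distribution is $\log\cosh(1+g_M)$. Its extreme values differ by at least $A\tanh1$, and the ID cross entropy is the same for all models. So (4) also holds for the usual outlier exposure losses, with $\mathcal G-\alpha\min R_{\rm O}$ on the left.

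*Remark 5 (The full norm ball):* By the same count, for some $M$, with probability at least $1-2^{-m}$, another matrix $M'$ agrees with all sampled entries. Moving each sample to its $M'$-certified point gives $\mathsf S(A-g_{M'};\widehat P)=A$. On the other hand, (14) gives $\mathsf S(A-g_{M'};P)\le13A/16$. Conversely, Theorem 2 applies to the whole Frobenius ball, where one of the two models can be the zero network. Thus $1/4$ is also the exact size-independent exponent for uniform convergence of Wasserstein worst-case *risks* of two-layer ReLU networks.

## VII. Conclusion

W-DOE admits a guarantee that involves neither the input dimension nor the width. Its rate is $Cm^{-1/2}+C\sqrt{\rho/R}\,m^{-1/4}$ up to logarithms, and two-layer networks already force the second term. The published $m^{-1/2}$ rate holds in a sharper form when some model has zero OOD loss, and it holds up to logarithms when $\rho\le R/\sqrt m$.

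Several limits should be noted. The bound $\Gamma_m$ uses a Euclidean ball as the feature space and requires Assumption 2. Like (1), our guarantees concern the exact minimizer of the W-DOE objective, rather than its stochastic approximation. The lower bound concerns a worst-case parameter set and learners that return one of its members. Closing the logarithmic gap and treating other feature spaces, such as the pixel cube, remain open.
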